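\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\co}{\operatorname{co}}

\begin{document}
\title[Unweighted approximation of relaxed trajectories]{Unweighted approximation of relaxed trajectories and relaxation gaps for Hilfer fractional impulsive control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
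The relaxation of impulsive control systems of Hilfer order $\mu$ and type $\nu<1$ has been studied in a weighted norm, because the state blows up after each nonzero impulse. It is determined here when the weight can be removed. For $q<q_*=1/((1-\mu)(1-\nu))$, the original trajectories are $L^q$-dense among the relaxed ones, and costs of growth $q$ have no relaxation gap. For $q\ge q_*$ and additive controls from a compact set, each of these properties holds for all Lipschitz drifts and all impulses if and only if the set contains the boundary of its closed convex hull. The same condition characterizes uniform density. Sufficiency follows from a theorem for nonlinear systems in $\R^d$, by which a relaxed trajectory can be approximated by original ones having contact of any given order with it at finitely many given times.
\end{abstract}
\maketitle

\section{Introduction}

A control problem with nonconvex velocity sets may have no minimizer. The standard remedy, developed by Warga \cite{Warga-book} and Gamkrelidze \cite{Gam}, is to admit measure-valued controls. It is justified when relaxed trajectories are limits of original ones and the two infima agree. Ahmed \cite{Ahmed} and Papageorgiou \cite{Papa} proved such results for evolution equations, and Liu \textit{et al.} \cite{Liu} for fractional equations. Raghavan and Sukavanam \cite{RS} treated impulsive systems with the Hilfer derivative $D^{\mu,\nu}_{0+}$. Their approximation is in the space $PC_{1-\lambda}$, $\lambda=\mu+\nu-\mu\nu$, whose norm damps the state by the factor $(t-t_k)^{1-\lambda}$ after each impulse time $t_k$.

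A running cost such as $\int\|x(t)\|^q\,dt$ contains no such factor. This raises the question of the present paper: \emph{does the relaxation theorem hold without the weight?} If two trajectories receive different impulses, however close, their difference is unbounded. Unweighted approximation therefore carries a hidden equality constraint at each impulse time.

Explicit constraints have a long history. By the theorem of Neustadt \cite{Neustadt}, relaxation does not enlarge the reachable set of a finite-dimensional linear system. For nonlinear systems an endpoint constraint can cause a gap between the infima, and Warga \cite{Warga-normal} and Palladino and Vinter \cite{PV} related such gaps to abnormal multipliers. Fusco and Motta \cite{FM} and Motta \textit{et al.} \cite{MPR} did so for impulsive extensions of ordinary differential equations. For singular Volterra equations, Lin and Yong \cite{LY} obtained a maximum principle with costs at finitely many instants. Bucur \cite{Bucur}, following Dipierro \textit{et al.} \cite{DSV}, showed that the past of a Caputo-stationary function can be chosen so as to prescribe finitely many of its derivatives at a point. In the other direction, L\"u and Zuazua \cite{LZ} showed that memory obstructs bringing a fractional system to rest. None of these works decides the question above.

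The answer depends on the exponent $q_*=1/((1-\mu)(1-\nu))$. Below $q_*$ there is no gap (Theorem \ref{thm:sub}). From $q_*$ on, a compact set $\Lambda$ of additive controls is free of gaps exactly when $\partial\,\overline{\co}\,\Lambda\subset\Lambda$ (Theorem \ref{thm:char}). The main step is Theorem \ref{thm:contact}. For Lipschitz systems in $\R^d$ whose velocity sets have this boundary property, it approximates each relaxed trajectory $x_v$ by original trajectories $x_u$ with
\[
|x_u(t)-x_v(t)|\le\epsilon\operatorname{dist}(t,\cT)^N,
\]
where the finite set $\cT$ and the order $N$ are arbitrary. No normality is assumed. To the author's knowledge this is new also for Caputo systems without impulses. It further turns out that the equality of the infima stated in \cite[Theorem 5.3]{RS} needs a growth restriction.

Several ideas are borrowed. Passing from a controllable linearization to exact attainability by chattering and a fixed point theorem is the method of \cite{Warga-book,Gam}. Deriving approximation from nonlocal unique continuation by duality goes back to \cite{DSV,GSU}. Lemma \ref{lem:ucp} is a one-sided relative of the unique continuation theorems of Fall and Felli \cite{FF} for the fractional Laplacian, with an elementary proof. The nonlinear counterexamples adapt the classical system $\dot x_1=\pm1$, $\dot x_2=x_1^2$.

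Section 2 states the two control problems, and Section 3 collects the facts needed about their trajectories. Section 4 proves unique continuation and controllability for linear fractional systems with bounded measurable coefficients. The relaxation theorems are in Section 5, and examples are in Section 6.

\section{Problem formulation}

Let $E$ be a real separable Banach space, and let $A$ generate a $C_0$-semigroup $Q(t)$ on $E$ with $\|Q(t)\|\le M$. The semigroup need not be compact. Let $J=[0,T]$, $0=t_0<t_1<\dots<t_{n+1}=T$ with $n\ge1$, and
\[
0<\mu<1,\quad 0\le\nu\le1,\quad \lambda=\mu+\nu-\mu\nu,\quad q_*=\frac1{1-\lambda}\in(1,\infty].
\]
The original system $(P_o)$ is that of \cite{RS}:
\begin{equation}\label{eq:sys}
\left\{\begin{array}{l}
D^{\mu,\nu}_{0+}x(t)=Ax(t)+g(t,x(t),u(t)),\quad t\in J,\ t\ne t_k,\\[2pt]
I^{1-\lambda}_{0+}x(t)|_{t=0}=x_0,\\[2pt]
\Delta I^{1-\lambda}_{t_k}x(t_k)=\phi_k(x(t_k^-)),\quad k=1,\dots,n.
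\end{array}\right.
\end{equation}
The control $u$ belongs to the set $U_o$ of measurable maps from $J$ to a nonempty compact metric space $\Lambda$.

Let $\mathcal M(\Lambda)$ be the set of probability measures on $\Lambda$. Every continuous function $F$ on $\Lambda$ is extended to $\mathcal M(\Lambda)$ by $F(\sigma)=\int F\,d\sigma$. With this convention, the relaxed system $(P_r)$ is \eqref{eq:sys} with $u$ replaced by an element $v$ of the set $U_r$ of measurable maps $J\to\mathcal M(\Lambda)$. Dirac measures embed $U_o$ in $U_r$. Writing $x_v$ for the trajectory of $v$, put
\[
\cJ(v)=\int_0^T\cL(t,x_v(t),v(t))\,dt,\qquad m_o=\inf_{U_o}\cJ,\qquad m_r=\inf_{U_r}\cJ .
\]
Clearly $m_r\le m_o$. Strict inequality is called a \emph{gap}.

\begin{hypothesis}\label{hyp:1}
The following are assumed throughout.
\begin{enumerate}
\item[$H(g)$] The map $g:J\times E\times\Lambda\to E$ is measurable in $t$, continuous in $\eta\in\Lambda$ and $L$-Lipschitz in $x$. Also $\|g(t,0,\eta)\|\le\alpha(t)$, where $\alpha\in L^p(J)$ and $1/\mu<p<\infty$.
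\item[$H(\phi)$] The maps $\phi_k:E\to E$ are continuous.
\end{enumerate}
\end{hypothesis}

\begin{hypothesis}
For $1\le q<\infty$, costs of growth $q$ are described as follows.
\begin{enumerate}
\item[$H(\cL_q)$] The integrand $\cL\ge0$ is measurable in $t$ and continuous in $\eta$, the function $\max_\eta\cL(\cdot,0,\eta)$ is integrable, and
\[
|\cL(t,x,\eta)-\cL(t,y,\eta)|\le C(1+\|x\|+\|y\|)^{q-1}\|x-y\| .
\]
\end{enumerate}
\end{hypothesis}

\section{Basic definitions and auxiliary facts}

For $\beta>0$, let $k_\beta(t)=t^{\beta-1}/\Gamma(\beta)$ if $t>0$ and $k_\beta(t)=0$ if $t\le0$. Write $I^\beta h=k_\beta*h$, and let $I^0$ be the identity. By iteration one has the Gronwall inequality for integrable functions:
\begin{equation}\label{eq:gron}
0\le r\le b+cI^\mu r\quad\Longrightarrow\quad r\le\sum_{j\ge0}c^jI^{j\mu}b .
\end{equation}
Since $I^{j\mu}k_\beta=k_{\beta+j\mu}$, the sum is at most $Cb$ on $J$ when $b$ is a finite nonnegative combination of translates of functions $k_\beta$. The constant does not depend on the coefficients.

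With $\xi_\mu$ the Wright probability density on $(0,\infty)$, set
\[
K(t)=t^{\mu-1}\int_0^\infty\mu\theta\,\xi_\mu(\theta)Q(t^\mu\theta)\,d\theta,\qquad S=I^{\lambda-\mu}K .
\]
These families are strongly continuous for $t>0$ and satisfy $\|K\|\le Mk_\mu$, $\|S\|\le Mk_\lambda$. The Laplace transform of $K$ is $(z^\mu-A)^{-1}$; see \cite{GT}. As $t\downarrow0$, dominated convergence shows that $K(t)/k_\mu(t)$ tends strongly to the identity, and hence so does $S(t)/k_\lambda(t)$.

Let $PC_{1-\lambda}$ consist of the functions $x:(0,T]\to E$ for which $(t-t_k)^{1-\lambda}x(t)$ is bounded and continuous on each $(t_k,t_{k+1}]$.

\begin{definition}[\cite{RS}]
The trajectory of $v\in U_r$ is the function $x\in PC_{1-\lambda}$ with
\begin{equation}\label{eq:mild}
x(t)=\sum_{t_i<t}S(t-t_i)c_i+\int_0^tK(t-s)g(s,x(s),v(s))\,ds,
\end{equation}
where $c_0=x_0$ and $c_i=\phi_i(x(t_i))$ for $i\ge1$.
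\end{definition}

\begin{lemma}\label{lem:exist}
Each $v\in U_r$ has exactly one trajectory $x$. For $\ell\in D(A^*)$ it satisfies
\begin{equation}\label{eq:weak}
\ell x(t)=\sum_{i=0}^nk_\lambda(t-t_i)\,\ell c_i+I^\mu\big[(A^*\ell)x+\ell g(\cdot,x,v)\big](t).
\end{equation}
If $\nu<1$, then
\begin{equation}\label{eq:blow}
\lim_{t\downarrow t_k}(t-t_k)^{1-\lambda}x(t)=c_k/\Gamma(\lambda).
\end{equation}
\end{lemma}

\begin{proof}
Put $b=\sum_{i=0}^nk_\lambda(\cdot-t_i)$. Since $p>1/\mu$, the convolution of $K$ with a function dominated by $\alpha+Cb$ is continuous on each $(t_i,t_{i+1}]$ and is $O(1+I^\mu b)$. Once $c_0,\dots,c_k$ are known, the successive differences of the Picard iterates on $(0,t_{k+1}]$ are dominated by $C(ML)^jI^{j\mu}b$. The iterates thus converge to a solution, which is unique by \eqref{eq:gron} and determines the next impulse. The same bound on the convolution gives \eqref{eq:blow}. Finally, Laplace transforms show that $\ell K=k_\mu\ell+I^\mu[(A^*\ell)K]$, which gives \eqref{eq:weak}.
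\end{proof}

By \eqref{eq:blow}, if $\nu<1$ and $q\ge q_*$, two trajectories are at finite $L^q$ distance only when all their impulses coincide. If $E=\R^d$, then \eqref{eq:weak} and uniqueness show that $(A,g)$ may be replaced by $(0,Ax+g)$.

The set $U_r$ carries the weak$^*$ topology of $L^1(J,C(\Lambda))^*$. It is compact and metrizable, and $U_o$ is dense in it \cite[Chapter IV]{Warga-book}. The following selection theorem is also used: a multifunction from $J$ to a Polish space with nonempty values and product-measurable graph has a Lebesgue measurable selection \cite[Theorem III.22]{CV}.

\begin{lemma}\label{lem:cont}
If $F\in L^p(J,C(\Lambda,E))$, then $v\mapsto K*F(\cdot,v)$ is continuous from $U_r$ to $C(J,E)$.
\end{lemma}

\begin{proof}
By H\"older's inequality, linearity and density, it suffices to take $F=\varphi(t,\eta)z$ with $\varphi$ bounded and scalar. If $v_j\to v$, then $\varphi(\cdot,v_j)\to\varphi(\cdot,v)$ weakly$^*$ in $L^\infty$. Integrals of these functions against elements of $L^1(J,E)$ therefore converge in norm, uniformly on compact sets. The translates $K(t-\cdot)z$, $t\in J$, extended by zero, form such a set.
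\end{proof}

\section{Linear fractional control systems}

In this section, functions take values in $\R^d$.

\subsection{Unique continuation}

\begin{lemma}\label{lem:exp}
Let $h$ be measurable with bounded support in $[0,\infty)$, and let $|h(s)|\le Bs^\gamma$, where $\gamma\ge0$ and $\beta=\gamma+\mu$ is not an integer. Define $b_j$ by $(1-z)^{\mu-1}=\sum_{j\ge0}b_jz^j$. Then, for all real $\tau$,
\[
\Big|\int_0^\infty(s-\tau)_+^{\mu-1}h(s)\,ds-\sum_{j<\beta}b_j\tau^j\int_0^\infty s^{\mu-1-j}h(s)\,ds\Big|\le\kappa(\beta)B|\tau|^\beta,
\]
where $\kappa(\beta)=1+\sum_{j\ge0}b_j/|\beta-j|<\infty$. Moreover $\kappa_*:=\sup_{j\in\mathbb N}\kappa(j+\frac12)<\infty$.
\end{lemma}

\begin{proof}
For $s>|\tau|$ expand $(s-\tau)^{\mu-1}=\sum_jb_j\tau^js^{\mu-1-j}$. The terms with $j<\beta$ cancel, and the others contribute at most $B|\tau|^\beta\sum_{j>\beta}b_j/(j-\beta)$. On $s<|\tau|$ the polynomial contributes at most $B|\tau|^\beta\sum_{j<\beta}b_j/(\beta-j)$. On that range the first integral vanishes if $\tau>0$ and is at most $B|\tau|^\beta$ if $\tau<0$.

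Since $0<b_j=O(j^{-\mu})$, the sequence $(b_j)$ is $p$-summable. H\"older's inequality then gives both claims about $\kappa$.
\end{proof}

\begin{lemma}\label{lem:ucp}
Let $\psi$ be bounded on $(0,\rho)$ and satisfy
\[
\psi(\tau)=\psi_0(\tau)+\int_\tau^\rho(s-\tau)^{\mu-1}h(s)\,ds\quad(0<\tau<\rho),\qquad |h|\le L|\psi|\ \text{ a.e.},
\]
where $\psi_0$ is real analytic in a neighbourhood of $0$. If the zeros of $\psi$ accumulate at $0$, then $\psi=0$ on some interval $(0,\rho')$.
\end{lemma}

\begin{proof}
Decreasing $\rho$ only adds to $\psi_0$ a term analytic near $0$. So assume $\kappa_*L\rho^\mu\le\frac12$. Note that $\psi_0$ is bounded on $(0,\rho)$.

\textbf{Step 1.} Suppose $\psi=O(\tau^\gamma)$, where $\gamma\ge0$ and $\gamma+\mu\notin\mathbb Z$. By Lemma \ref{lem:exp} and Taylor's formula, $\psi=P+O(\tau^{\gamma+\mu})$ with a polynomial $P$ of degree less than $\gamma+\mu$. The zeros of $\psi$ force $P=0$. Start with $\gamma=0$ and repeat, lowering $\gamma$ slightly whenever $\gamma+\mu$ is an integer. This shows that
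\[
B_j:=\sup_{0<\tau<\rho}\tau^{-j-1/2}|\psi(\tau)|<\infty\quad\text{for every }j .
\]

\textbf{Step 2.} By the Cauchy estimates and the boundedness of $\psi_0$, there is $H$ such that, for all $j$, the function $\psi_0$ differs on $(0,\rho)$ from its Taylor polynomial of degree $j$ by at most $H^{j+1}\tau^{j+1/2}$. For $j\ge1$ apply Lemma \ref{lem:exp} with the bound $|h(s)|\le L\rho^\mu B_js^{j+1/2-\mu}$. The resulting polynomial part of $\psi$ is again zero, so $B_j\le H^{j+1}+\frac12B_j$. Thus $|\psi(\tau)|\le2H^{j+1}\tau^{j+1/2}$. Letting $j\to\infty$ gives $\psi(\tau)=0$ for $\tau<\min\{\rho,1/H\}$.
\end{proof}

\subsection{Controllability with contact of high order}

Fix an integer $N\ge1$ and a set $\cT=\{0=\tau_0<\tau_1<\dots<\tau_l=T\}$. Put
\[
\omega(t)=\operatorname{dist}(t,\cT),\qquad\gamma=N+\tfrac{1-\mu}2,
\]
so that $N<\gamma<\gamma+\mu<N+1$. Let $X_\infty$ be the space of functions with finite norm $\|h/\omega^\gamma\|_{L^\infty(J)}$. Let $X$ be its closed subspace of continuous functions $y$ for which $y/\omega^\gamma\to0$ at $\cT$.

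Let $\cP$ consist of the polynomials $t^{N+1}P(t)$ with $\deg P<l(N+1)$. By Hermite interpolation, exactly one element of $\cP$ has given derivatives of orders $0,\dots,N$ at $\tau_1,\dots,\tau_l$. Hence
\[
Z=X\oplus\cP,
\]
with the sum norm, is a separable Banach space continuously embedded in $C(J)$. It contains every $C^{N+1}$ function $z$ vanishing near $0$, and $\|z\|_Z\le C\|z\|_{C^{N+1}}$. Functions on subsets of $J$ are extended by zero.

\begin{lemma}\label{lem:compact}
The operator $I^\mu$ is compact from $X_\infty$ to $Z$, and from $L^p(J')$ to $Z$ for each compact $J'\subset J\setminus\cT$. If $h_j$ is bounded in one of these spaces and $h_j\to h$ weakly in $L^p(J)$, then $I^\mu h_j\to I^\mu h$ in $Z$.
\end{lemma}

\begin{proof}
Let $h$ range over either unit ball. The functions $I^\mu h$ are bounded and equicontinuous, since $p>1/\mu$. Near $\tau_i$ one has
\[
I^\mu h=P_i+O(|t-\tau_i|^{\gamma+\mu}),\qquad \deg P_i\le N,\quad P_0=0,
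\]
with uniform bounds on the coefficients and the remainder. For $L^p(J')$ this holds because the kernel is smooth off the diagonal. For $X_\infty$, apply Lemma \ref{lem:exp} to $h(\tau_i-s)$ with $\tau=\tau_i-t$; the remaining integral over $(\tau_i,t)$, present when $t>\tau_i$, is $O((t-\tau_i)^{\gamma+\mu})$.

Thus $I^\mu h=y+P$ with $P$ bounded in $\cP$ and $|y|\le C\omega^{\gamma+\mu}$. The Arzel\`a--Ascoli theorem gives compactness. The last claim follows because $I^\mu h_j\to I^\mu h$ pointwise.
\end{proof}

Let $\cA$ be the set of measurable $d\times d$ matrix functions on $J$ with operator norm at most $L$. It is convex, and it is compact and metrizable in the weak$^*$ topology of $L^\infty$.

\begin{theorem}\label{thm:lin}
Let $\Sigma\subset(0,\tau_1)$ be compact and of positive measure. There are a finite-dimensional space $W\subset L^\infty(\Sigma)$ and a constant $C_0$ such that, for all $a\in\cA$ and $e\in Z$, the equation
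\[
y=I^\mu(ay+w)+e
\]
has a solution $(y,w)\in X\times W$ with $\max\{\|y\|_X,\|w\|_\infty\}\le C_0\|e\|_Z$.
\end{theorem}

\begin{proof}
Define $B_a:X\to Z$ by $B_ay=y-I^\mu(ay)$. Steps 1 and 2 show that a functional $\ell\in Z^*$ which annihilates $B_aX$ and $I^\mu L^\infty(\Sigma)$ is zero.

\textbf{Step 1: the adjoint state vanishes on an interval.} By the Riesz theorem, $\ell(y)=\int y\cdot d\fm$ on $X$, where $\fm$ is a vector Radon measure on $J\setminus\cT$ and $\omega^\gamma|\fm|$ is finite. Fix $\bar\tau\in(\max\Sigma,\tau_1)$. Take a smooth $\chi$ equal to $1$ near $[0,\bar\tau]$ and to $0$ near $[\tau_1,T]$. For bounded $h$ with compact support in $(0,\bar\tau)$, split $I^\mu h$ into $\chi I^\mu h\in X$ and $(1-\chi)I^\mu h$. Fubini's theorem gives
\begin{equation}\label{eq:adj}
\ell(I^\mu h)=\int h\cdot\psi\,ds,\qquad\psi(s)=\psi_0(s)+\int_{(s,\bar\tau)}k_\mu(t-s)\,d\fm(t),
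\end{equation}
where, for $\xi\in\R^d$,
\[
\xi\cdot\psi_0(s)=\xi\cdot\int_{[\bar\tau,\tau_1)}\chi(t)k_\mu(t-s)\,d\fm(t)+\ell\big((1-\chi)k_\mu(\cdot-s)\xi\big).
\]
The function $\psi_0$ is real analytic on $(0,\bar\tau)$, and $\psi$ is locally integrable there.

The identity $\ell(B_ay)=0$ for $y\in C_c(0,\bar\tau)$ gives $d\fm=a^{\top}\psi\,dt$ on $(0,\bar\tau)$. On any interval $[s',s'']\subset(0,\bar\tau)$ it follows that
\[
|\psi(s)|\le Ck_\mu(s''-s)+L\int_s^{s''}k_\mu(t-s)|\psi(t)|\,dt .
\]
By \eqref{eq:gron} in reversed time, $\psi$ is locally bounded, and so it is continuous by \eqref{eq:adj}.

Since $\ell$ annihilates $I^\mu L^\infty(\Sigma)$, one has $\psi=0$ a.e.\ on $\Sigma$. Zeros of $\psi$ thus accumulate from the right at any density point of $\Sigma$. Lemma \ref{lem:ucp} yields an open interval $O\subset(0,\bar\tau)$ on which $\psi=0$, and therefore $\fm=0$ on $O$.

\textbf{Step 2: propagation.} Choose $s_0<s_1<s_2$ in $O$, and a smooth $\zeta$ equal to $0$ on $[0,s_1]$ and to $1$ on $[s_2,T]$. For $h\in C_c(s_0,s_1)$ the function $(1-\zeta)I^\mu h$ is supported in $O$. Hence $\ell(\zeta I^\mu h)=\ell(I^\mu h)=0$, which means that
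\[
\ell\big(\zeta\,k_\mu(\cdot-s)\xi\big)=0\qquad(s_0<s<s_1,\ \xi\in\R^d).
\]
Differentiate repeatedly at a fixed $s$. Then $\ell(\zeta z)=0$ for $z(t)=(t-s)^{\mu-1}P(1/(t-s))$, where $P$ is any polynomial. These functions are dense in $C^{N+1}[s_1,T]$, so $\ell(\zeta z)=0$ for all smooth $z$.

Smooth functions are dense in $Z$, and multiplication by $1-\zeta$ is bounded from $Z$ to $X$. Consequently
\[
\ell(z)=\ell((1-\zeta)z)=\int_0^{s_1}z\cdot a^\top\psi\,dt\qquad(z\in Z).
\]
Taking $z=I^\mu h$ gives $\psi(s)=\int_s^{s_1}k_\mu(t-s)a^\top\psi\,dt$ on $(0,s_1)$. By \eqref{eq:gron}, $\psi=0$ there, and so $\ell=0$.

\textbf{Step 3: uniformity in $a$.} Let $W_j$ consist of the restrictions to $\Sigma$ of the polynomials of degree at most $j$. It is claimed that, for some $j$,
\begin{equation}\label{eq:obs}
\|\ell\|\le j\big(\|\ell\circ B_a\|_{X^*}+\|\ell\circ I^\mu\|_{W_j^*}\big)\qquad(\ell\in Z^*,\ a\in\cA).
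\end{equation}
Otherwise there are $a_j$ and $\ell_j$ with $\|\ell_j\|=1$ for which the bracket tends to $0$. Along a subsequence, $a_j\to a$ and $\ell_j\to\ell$ weakly$^*$. By Lemma \ref{lem:compact}, $B_{a_j}y\to B_ay$ in $Z$ for each $y\in X$, so $\ell\circ B_a=0$. Also $\ell\circ I^\mu$ vanishes on $\bigcup W_j$, and hence on $L^p(\Sigma)$. Thus $\ell=0$.

It follows that $\ell_j\to0$ uniformly on compact subsets of $Z$. This applies to the unit ball of $\cP$ and, by Lemma \ref{lem:compact}, to the set $\{I^\mu(a'y):a'\in\cA,\ \|y\|_X\le1\}$. Since $y=B_{a_j}y+I^\mu(a_jy)$, one obtains $\|\ell_j\|\to0$, a contradiction.

Take $W=W_j$ from \eqref{eq:obs}. The adjoint of the map $(y,w)\mapsto B_ay-I^\mu w$ is bounded below by $1/j$. The image of the open unit ball therefore contains the open ball of radius $1/j$ \cite[Theorem 4.13]{Rudin}, and $C_0=2j$ works.
\end{proof}

\section{Relaxed fractional impulsive control systems}

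Three questions are taken up in turn.
\begin{enumerate}[(1)]
\item For which costs does approximate agreement of the impulses suffice?
\item When can an original control reproduce the impulses exactly?
\item For which control sets does relaxation hold without the weight?
\end{enumerate}
For a given $v\in U_r$ with trajectory $x$, write
\[
F(t,\eta)=g(t,x(t),\eta)-g(t,x(t),v(t)),\qquad\text{so that } F(\cdot,v)=0 .
\]
If $J'$ is a compact interval avoiding $t_0,\dots,t_n$, then $F\in L^p(J',C(\Lambda,E))$, and $H(\cL_q)$ gives $\cL(\cdot,x,\cdot)\in L^1(J',C(\Lambda))$. Also $I^\mu(\max_\eta\|F(\cdot,\eta)\|)$ is finite at every point. Convolutions involving $F$ may therefore be summed over countable partitions of $J$.

\subsection{Relaxation below the critical exponent}

\begin{theorem}\label{thm:sub}
Let $1\le q<q_*$. Every relaxed trajectory is a limit of original ones in $L^q(J,E)$, and $m_o=m_r$ under $H(\cL_q)$.
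\end{theorem}

\begin{proof}
Fix $v$ and $\epsilon>0$. Write $J\setminus\{t_0,\dots,t_n\}$ as a union of nonoverlapping compact intervals $J_i$, $i\ge1$. By Lemma \ref{lem:cont} and the density of $U_o$, a control $u$ can be chosen on each $J_i$ so that
\[
\|K*(\mathbf 1_{J_i}F(\cdot,u))\|_\infty\le2^{-i}\epsilon,\qquad\int_{J_i}\big(\cL(t,x,u)-\cL(t,x,v)\big)dt\le2^{-i}\epsilon .
\]
Put $d_k=\phi_k(x_u(t_k))-\phi_k(x(t_k))$. By \eqref{eq:mild} and \eqref{eq:gron},
\[
\|x_u(t)-x(t)\|\le C\Big(\epsilon+\sum_{k=1}^nk_\lambda(t-t_k)\|d_k\|\Big).
\]
At $t=t_k$ only $d_1,\dots,d_{k-1}$ appear on the right. By induction and $H(\phi)$, every $d_k$ tends to $0$ with $\epsilon$. As $k_\lambda\in L^q(J)$, it follows that $x_u\to x$ in $L^q$. H\"older's inequality now gives $\int|\cL(t,x_u,u)-\cL(t,x,u)|\,dt\to0$, and so $\limsup\cJ(u)\le\cJ(v)$.
\end{proof}

\subsection{Approximation with contact of high order}

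Here $E=\R^d$. The following is the usual convexity condition of existence theory, imposed at boundary velocities only.

\begin{hypothesis}\leavevmode
\begin{enumerate}
\item[$H(\partial)$] For a.e.\ $t$, every $x$, and every $\sigma\in\mathcal M(\Lambda)$ with $g(t,x,\sigma)\in\partial\co g(t,x,\Lambda)$, there is $\eta\in\Lambda$ such that
\[
g(t,x,\eta)=g(t,x,\sigma),\qquad\cL(t,x,\eta)\le\cL(t,x,\sigma).
\]
\end{enumerate}
\end{hypothesis}

\begin{remark}\label{rem:bd}
Boundaries are taken in the whole space. Condition $H(\partial)$ holds if $\cL$ is independent of $\eta$ and each $g(t,x,\Lambda)$ contains the boundary of its convex hull. It holds for \emph{every} $\cL$ if all boundary points of these hulls are extreme, since $\sigma$ is then carried by $\{\eta:g(t,x,\eta)=g(t,x,\sigma)\}$. In particular, it always holds when $d=1$.
\end{remark}

\begin{theorem}\label{thm:contact}
Let $E=\R^d$, and assume $H(\cL_q)$ for some $q<\infty$. Let $\cT\subset J$ be a finite set containing $t_0,\dots,t_{n+1}$, with least positive element $\tau_1$. Let $v\in U_r$, $x=x_v$ and
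\[
\Omega=\{t:g(t,x(t),v(t))\in\operatorname{int}\co g(t,x(t),\Lambda)\}.
\]
Suppose that one of the following holds:
\begin{enumerate}[\rm(i)]
\item $\Omega\cap(0,\tau_1)$ has positive measure;
\item $H(\partial)$ is satisfied.
\end{enumerate}
Then for every integer $N\ge1$ and every $\epsilon>0$ there is $u\in U_o$ with
\[
|x_u(t)-x(t)|\le\epsilon\operatorname{dist}(t,\cT)^N\quad(0<t\le T),\qquad\cJ(u)\le\cJ(v)+\epsilon .
\]
\end{theorem}

\begin{proof}
It may be assumed that $A=0$ and $N\ge q$. The notation of Section 4 is used. Steps 1--3 treat case (i).

\textbf{Step 1: relaxed variations.} The function $\varrho(t)=\min_{|\xi|=1}\max_\eta\xi\cdot F(t,\eta)$ is measurable, and it is positive exactly on $\Omega$. Choose a compact $\Sigma\subset(0,\tau_1)$ of positive measure on which $\varrho\ge\varrho_0>0$. For $t\in\Sigma$, the set $\co F(t,\Lambda)$ contains the ball of radius $\varrho_0$ about $0$.

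Take $W$ and $C_0$ from Theorem \ref{thm:lin}. Let $w_1,\dots,w_r$ be a basis of $W$ with $\|w_i\|_\infty\le\varrho_0$, and put $w_{r+i}=-w_i$. By measurable selection there are $v_1,\dots,v_{2r}\in U_r$, equal to $v$ off $\Sigma$, with $F(\cdot,v_i)=w_i$. Put $v_0=v$. For $w=\sum_{i=1}^r\beta_iw_i$ define
\[
\theta_i=\beta_i^+,\quad\theta_{r+i}=\beta_i^-,\quad\theta_0=1-\sum_{i=1}^r|\beta_i|,\qquad v_w=\sum_{i=0}^{2r}\theta_i(w)v_i .
\]
Let $\delta\in(0,1)$ be so small that $\theta_0\ge0$ on $V=\{w\in W:\|w\|_\infty\le\delta\}$. For $w\in V$,
\[
v_w\in U_r,\qquad F(\cdot,v_w)=w,\qquad\int_J\cL(t,x,v_w)\,dt\le\cJ(v)+C\delta .
\]
Here and below, $C$ is independent of $\delta$.

\textbf{Step 2: chattering.} Controls $u_w\in U_o$, $w\in V$, are now constructed so that
\begin{enumerate}[(a)]
\item the measure of $\{u_w\ne u_{w'}\}$ tends to $0$ as $w'\to w$;
\item $e_w:=I^\mu(F(\cdot,u_w)-w)$ is a continuous function of $w$ with values in $Z$, and $\|e_w\|_Z\le\delta/C_0$;
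\item $\int_J\cL(t,x,u_w)\,dt\le\cJ(v)+C\delta$.
\end{enumerate}
Write $J\setminus\cT$ as a union of nonoverlapping compact intervals $J_k$, $k\ge1$, with $\Sigma\subset J_1$. By Lemma \ref{lem:compact}, each map
\[
\Phi_k(\tilde v)=\Big(I^\mu(\mathbf 1_{J_k}F(\cdot,\tilde v)),\ \int_{J_k}\cL(t,x,\tilde v)\,dt\Big)\in Z\times\R
\]
is continuous on $U_r$, hence uniformly continuous. It is enough to obtain (a), with $u_w$ independent of $w$ off $J_1$, together with
\begin{equation}\label{eq:chat}
\|\Phi_k(u_w)-\Phi_k(v_w)\|\le2^{-k}\delta/C_0\qquad(k\ge1,\ w\in V).
\end{equation}
Indeed, summation then gives the bounds in (b) and (c), and (a) makes $w\mapsto F(\cdot,u_w)$ continuous into $L^p(J_1)$.

For $k\ge2$ one has $v_w=v$ on $J_k$, and the density of $U_o$ gives \eqref{eq:chat}. For $k=1$, cut $J$ into $j$ equal intervals. Cut each of these into consecutive pieces in the proportions $\theta_0(w),\dots,\theta_{2r}(w)$, and let $\chi_{i,w}$ be the indicator of the union of the pieces with index $i$. As $j\to\infty$, one has $\int\chi_{i,w}\varphi\to\theta_i(w)\int\varphi$ uniformly in $w$, for continuous $\varphi$ and hence for $\varphi\in L^1(J)$. So $\sum_i\chi_{i,w}v_i\to v_w$ in $U_r$, uniformly in $w$.

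Fix a large $j$. For each $\varphi\in L^1(J,C(\Lambda))$, the set $\{\chi_{i,w}\varphi:w\in V\}$ is compact in that space. Hence, if $u_i\in U_o$ is close enough to $v_i$ for every $i$, the control equal to $u_i$ on $\{\chi_{i,w}=1\}$ is as close as desired to $\sum_i\chi_{i,w}v_i$, uniformly in $w$. Use it as $u_w$ on $J_1$. Then (a) and \eqref{eq:chat} hold.

\textbf{Step 3: a fixed point.} Consider all $y\in X$ with $\|y\|_X\le\delta$ which satisfy $y=I^\mu(ay+w')+e_w$ for some $a\in\cA$ and $w,w'\in V$. By Lemma \ref{lem:compact} and (b), they form a relatively compact set. Its closed convex hull $Y$ is compact.

To each $(a,y,w)\in\cA\times Y\times V$ assign the set of all $(a',y',w')\in\cA\times Y\times V$ with
\begin{align}
a'y&=g(\cdot,x+y,u_w)-g(\cdot,x,u_w)\quad\text{a.e.},\label{eq:fp1}\\
y'&=I^\mu(ay'+w')+e_w .\label{eq:fp2}
\end{align}
This set is convex. It is also nonempty. If $G$ is the right side of \eqref{eq:fp1}, then $|G|\le L|y|$, and one may take $a'=Gy^\top/|y|^2$, with $a'=0$ where $y=0$. Equation \eqref{eq:fp2} is solvable in $Y\times V$ by Theorem \ref{thm:lin} and (b).

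The multifunction has closed graph. Along a convergent sequence, the products $a'y$ and $ay'$ converge weakly$^*$ in $L^\infty$, the function $G$ converges boundedly in measure by (a), and $e_w$ converges by (b). By the Kakutani--Fan theorem \cite{Fan}, a multifunction with closed graph and nonempty convex values from a compact convex subset of a Hausdorff locally convex space to itself has a fixed point.

At a fixed point, put $u=u_w$. Equations \eqref{eq:fp1} and \eqref{eq:fp2} give
\begin{equation}\label{eq:diff}
y=I^\mu\big[g(\cdot,x+y,u)-g(\cdot,x,v)\big],\qquad|y|\le\delta\omega^\gamma .
\end{equation}
Since $y(t_k)=0$, the functions $x+y$ and $x$ produce the same impulses. Therefore $x+y=x_u$. Finally $|x|\le C\omega^{\lambda-1}$, so
\[
|\cL(t,x_u,u)-\cL(t,x,u)|\le C\delta\,\omega^{\gamma-(q-1)(1-\lambda)}\le C\delta .
\]
Together with (c), this proves case (i) once $\delta$ is small.

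\textbf{Step 4: case (ii).} Let $\tau_j$ be the largest element of $\cT$ for which $\Omega\cap(0,\tau_j)$ is null. By $H(\partial)$ and measurable selection, there is an original control $u$ on $(0,\tau_j)$ with $F(\cdot,u)=0$ and $\cL(\cdot,x,u)\le\cL(\cdot,x,v)$. If $\tau_j=T$, then $x_u=x$ and the proof is finished.

Otherwise $\Omega\cap(\tau_j,\tau_{j+1})$ has positive measure. Carry out Steps 1--3 on $[\tau_j,T]$, with fractional integrals starting at $\tau_j$, and put $y=0$ on $[0,\tau_j]$. The integrand in \eqref{eq:diff} vanishes on $(0,\tau_j)$. So \eqref{eq:diff} holds on all of $J$, and the conclusion follows as before.
\end{proof}

Since $x_u=x_v$ on $\cT\setminus\{0\}$, the following is immediate.

\begin{corollary}\label{cor:nogap}
Let $E=\R^d$, and assume $H(\partial)$ and $H(\cL_q)$ for some $q<\infty$. Then $m_o=m_r$. This remains true under arbitrary constraints on the values of the state at finitely many times in $(0,T]$.
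\end{corollary}

\begin{remark}
Case (i) asks nothing of the velocity sets after $\tau_1$. This is an effect of memory, and it is false for $\mu=1$. Take $\Lambda=\{-1,1\}^2$, $x(0)=0$ and $\cT=\{0,1,2\}$, with $\dot x=u$ on $(0,1)$ and $\dot x=(u_1,|x_1|)$ on $(1,2)$. The relaxed trajectory $x=0$ satisfies (i). For an original trajectory, $x(1)=x(2)=0$ would force $x_1=0$ on $(1,2)$, which is impossible.
\end{remark}

\begin{remark}\label{rem:super}
Neither infinite order of contact nor superpolynomial growth can be allowed. Let $\nu<1$, $d=n=1$, $A=0$, $x_0=0$, $\phi_1\equiv1$, $\Lambda=\{-1,1\}$ and $g=\mathbf 1_{[0,t_1/2]}(t)\eta$. For $v=\frac12(\delta_{-1}+\delta_1)$ one has $x_v=k_\lambda(\cdot-t_1)$.

For $u\in U_o$, the difference $x_u-x_v=\int_0^{t_1/2}k_\mu(\cdot-s)u(s)\,ds$ is analytic near $t_1$. If all its derivatives vanished at $t_1$, then $u$ would be orthogonal on $[0,t_1/2]$ to every $(t_1-s)^{\mu-1-j}$, and hence zero there. So $|x_u-x_v|\ge c|t-t_1|^N$ near $t_1$ for some $c>0$ and $N$.

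Now let $\Psi\ge0$ be continuous with $\Psi(s)/s^j\to\infty$ as $s\to\infty$ for every $j$. The integrand $\cL(t,x)=\Psi(|x|)\min\{1,|x-x_v(t)|\}$ gives $m_r=0$ and $m_o=\infty$, although $H(\partial)$ holds.
\end{remark}

\subsection{Relaxation at and above the critical exponent}

The space $E$ and the generator $A$ are again arbitrary.

\begin{theorem}\label{thm:char}
Let $\nu<1$ and $q_*\le q<\infty$, and let $\Lambda\subset E$ be nonempty and compact. Consider all systems \eqref{eq:sys} with $g(t,x,\eta)=g_0(t,x)+\eta$, where $g_0$, $\phi_k$ and $x_0$ vary subject to Hypothesis \ref{hyp:1}. The following are equivalent.
\begin{enumerate}[\rm(a)]
\item $\partial\,\overline{\co}\,\Lambda\subset\Lambda$.
\item For each system and each $v\in U_r$, $\inf_{u\in U_o}\sup_{0<t\le T}\|x_u(t)-x_v(t)\|=0$.
\item For each system and each $v\in U_r$, $\inf_{u\in U_o}\|x_u-x_v\|_{L^q(J,E)}=0$.
\item For each system and each $\cL=\cL(t,x)$ satisfying $H(\cL_q)$, $m_o=m_r$.
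\end{enumerate}
If {\rm(a)} fails, there are an autonomous $g_0$ and smooth impulse maps with arbitrarily small Lipschitz constants for which $\cL=\|x\|^q$ gives
\[
0=m_r<m_o<\infty .
\]
If $\dim E=\infty$, then {\rm(a)} holds exactly when $\Lambda$ is convex.
\end{theorem}

\begin{proof}
The set $D=\overline{\co}\,\Lambda$ is compact, and it is the set of barycentres of the elements of $\mathcal M(\Lambda)$. Suppose that (a) holds. If $\dim E<\infty$, then (b) and (d) follow from Theorem \ref{thm:contact} and Remark \ref{rem:bd}. If $\dim E=\infty$, then $\partial D=D$, so (a) says that $\Lambda=D$. The barycentre of $v(t)$ is then an original control with the same trajectory, which gives (b) and (d). Clearly (b) implies (c).

Suppose now that (a) fails. The example below has the relaxed trajectory $0$, so it contradicts both (c) and (d).

\textbf{Step 1: a supporting functional in $D(A^*)$.} The resolvent $R=(1-A)^{-1}$ is injective with dense range. One has $\partial(RD)=R(\partial D)$, because $R$ is invertible in finite dimension, while both compact sets have empty interior in infinite dimension. So $\partial(RD)\setminus R\Lambda$ is nonempty and relatively open in $\partial(RD)$.

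By the Bishop--Phelps theorem \cite{BP}, the points at which a closed convex set is supported by a nonzero continuous functional are dense in its boundary. Hence some $\ell_0\ne0$ attains its minimum over $RD$ at a point $R\bar\eta$ with $\bar\eta\in D\setminus\Lambda$. Then $\ell=R^*\ell_0$ is a nonzero element of $D(A^*)$, and
\[
\ell(\eta-\bar\eta)\ge0\qquad(\eta\in\Lambda).
\]

\textbf{Step 2: the drift.} Choose $e\in E$ with $\ell e=1$. Put $x_0=0$ and
\[
g_0(x)=-\bar\eta+\big(\min\{1,\|x\|\}-(A^*\ell)x\big)e .
\]
On $(0,t_1]$ the trajectories do not depend on the impulse maps, and \eqref{eq:weak} gives
\begin{equation}\label{eq:pos}
\ell x_u=I^\mu\big[\min\{1,\|x_u\|\}+\ell(u-\bar\eta)\big].
\end{equation}
Both terms in the bracket are nonnegative. If $\ell x_u(t_1)=0$, then $x_u=0$ on $(0,t_1]$. By \eqref{eq:weak}, $I^\mu[\ell'(u-\bar\eta)]=0$ there for every $\ell'\in D(A^*)$. Countably many such functionals separate the points of $E$, so $u=\bar\eta\notin\Lambda$ a.e.\ on $(0,t_1)$. This is impossible. Hence $\ell x_u(t_1)>0$ for all $u\in U_o$.

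\textbf{Step 3: the impulse.} Fix $u^0\in U_o$ and put $c=\ell x_{u^0}(t_1)>0$. For any $h>0$ define
\[
\phi_1(z)=h\sin(\pi\,\ell z/c)\,e,\qquad\phi_k=0\quad(k\ge2).
\]
A constant relaxed control with barycentre $\bar\eta$ has trajectory $0$, so $m_r=0$. All impulses of $u^0$ vanish, so its trajectory is bounded and $m_o<\infty$.

Let $u\in U_o$ have finite cost. By \eqref{eq:blow} and $q\ge q_*$, one has $\phi_1(x_u(t_1))=0$. Thus $\ell x_u(t_1)$ is a positive integer multiple of $c$. The bracket in \eqref{eq:pos} is bounded independently of $u$, so the functions $\ell x_u$ are equicontinuous on $(0,t_1]$. There is therefore $\delta>0$, independent of $u$, with $\ell x_u\ge c/2$ on $[t_1-\delta,t_1]$. It follows that $m_o\ge\delta\,(c/(2\|\ell\|))^q>0$.
\end{proof}

\section{Illustration}

\begin{enumerate}[(1)]
\item The first example uses the operator, the type and, up to a factor $h>0$, the impulse of the example in \cite{RS}. Let $E=L^2(0,\pi)$, $e_j(y)=\sqrt{2/\pi}\sin jy$, $T=1$, $t_1=\frac12$ and $\Lambda=\{-1,1\}$. Consider
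\[
\left\{\begin{array}{l}
D^{\mu,4/5}_{0+}x=\partial_y^2x+t\,|t-\frac12|\min\{1,\|x(t)\|\}\,e_1+u(t)e_2,\\[3pt]
x(t,0)=x(t,\pi)=0,\qquad x_0=0,\\[3pt]
\phi_1(x)(y)=h\,|x(y)|/(2+|x(y)|),
\end{array}\right.
\]
with $\cL=\|x\|^q$. The control $\frac12(\delta_{-1}+\delta_1)$ gives $m_r=0$.

The operator $K(t)$ is diagonal in the basis $(e_j)$, with positive entries. So $\langle x_u(\frac12),e_1\rangle>0$ unless $x_u=0$ on $(0,\frac12]$. The latter would give $I^\mu u=0$ there, by \eqref{eq:weak}. Every original control thus produces a nonzero impulse. Theorem \ref{thm:sub} and \eqref{eq:blow} yield
\[
m_o=0\ \text{ if }1\le q<\frac5{1-\mu},\qquad m_o=\infty\ \text{ if }q\ge\frac5{1-\mu}.
\]
For small $h$, the hypotheses $H(g_r)$, $H(h)$ and $H(L)$ of \cite{RS} hold for every $q$, and the semigroup is compact. Hence \cite[Theorem 5.3(2)]{RS} fails as stated. Its hypothesis $H(L)$ controls the cost only on bounded sets, which the trajectories leave.

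\item Let $E=\R^2$, $\nu=0$ and $\mu\le\frac12$, with additive controls. Then $q_*\le2$. If $\Lambda$ consists of the four vertices of a square, the cost $\int|x|^2dt$ has a finite positive gap for a suitable drift and impulse. If $\Lambda$ is the perimeter of that square, the relaxed trajectories are the same, but no drift, impulse or nonnegative polynomial state cost produces a gap. If $\Lambda$ is a circle, Corollary \ref{cor:nogap} excludes a gap even for costs in $H(\cL_q)$ that depend on the control.
\end{enumerate}

\section{Concluding remarks}

For $\nu<1$, the growth of the cost divides the relaxation of Hilfer impulsive systems into three ranges. Below $q_*$, no condition on the velocity sets is needed. For polynomial growth from $q_*$ on, the impulses act as equality constraints, and the boundary of the convex hull decides whether they can always be met. For faster growth, gaps occur even in scalar linear systems. Theorem \ref{thm:char} concerns all drifts for a given control set; a criterion for an individual infinite-dimensional system is not obtained here.

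\end{document}
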